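# On Convergence Regions of Schedules in Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether Gaussian belief propagation (BP) converges depends on both the model and the schedule. This paper asks which sets of models can be the convergence region of a schedule. Scalar pairwise BP is considered on a fixed connected graph that has no leaves and is not a cycle. Scheduling is totally asynchronous, so delays may be unbounded and messages may be read out of order. A schedule *realizes* a set of positive definite precision matrices if the messages converge on that set and, for every other model with convergent variances, can grow without bound even when the variances start at their limit. Let $\mathbf G^*$ be the limiting iteration matrix of the means. A set is proved to be realizable if and only if it lies between the condition $\rho(|\mathbf G^*|)\le1$ and the condition for convergence of the variances, is invariant under diagonal similarity of $\mathbf G^*$, and is a countable union of compact sets. In particular, one schedule, depending only on the graph, makes undamped BP converge to the exact means for all positive definite models whose variances converge. These include a model on which every damping factor fails. The results concern existence, and no efficiency is claimed.

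**Index Terms**

Gaussian belief propagation, asynchronous scheduling, convergence region, computation tree, damping, chaotic relaxation.

## I. INTRODUCTION

Gaussian belief propagation (BP) computes the marginal means of a high-dimensional Gaussian distribution by exchanging messages along the edges of a graph. The means are exact when the algorithm converges [3], which makes it useful for distributed estimation and for solving linear systems. On a loopy graph, however, the messages may diverge.

Diagonal dominance [3], walk-summability [4] and convex decomposition [5] are sufficient conditions that involve only the model. Su and Wu [1] pointed out that a particular schedule should have a less conservative condition of its own. The message precisions converge exactly when a certain set $\mathcal S_1$ is nonempty [2], and the means are then governed by a matrix $\mathbf G^*$. It is shown in [1] that synchronous BP requires $\rho(\mathbf G^*)<1$, that damping relaxes this to a condition on the real parts of the eigenvalues, and that $\rho(|\mathbf G^*|)<1$ suffices for every totally asynchronous schedule [6]. Li and Wu [7] analyzed further classes of schedules.

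For general linear iterations, Chazan and Miranker [8] constructed a divergent schedule for each matrix violating the last condition. Asynchrony can also help, both in BP experiments [9] and in randomized linear iterations [10]. Other methods enforce convergence by changing the updates [11], [12]. The fixed points of the variance equations are studied in depth in [13].

The analyses in [1], [7] start from a schedule and derive its convergence condition. This paper takes the opposite direction. *Given a set of models, is there a schedule that converges on this set and diverges elsewhere?* We are not aware of earlier work on this question. A schedule is fixed in advance and sees neither the model nor the message values, so one might expect its convergence region to have a rigid spectral form. It turns out to be almost arbitrary.

For connected graphs that have no leaves and are not cycles, the contributions are as follows.

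1) The sets of models realized by totally asynchronous schedules are characterized exactly (Theorem 2).
2) One schedule, independent of the model, converges for all positive definite models with $\mathcal S_1\ne\emptyset$. No schedule has a larger region. For a compact family of such models, a periodic schedule suffices.
3) When all degrees are at least three, the invariance required in 1) is exactly invariance under rescaling of the variables.
4) As the coupling strength grows, convergence need not have a threshold. Between the two schedule-independent limits, it can occur on any prescribed countable union of compact sets.

The main idea is that a long branch of a computation tree identifies, through the frequencies of its steps, the model for which such branches carry most of the weight. By deciding branch by branch where to cut the tree, a fixed schedule can treat different models differently.

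Section II reviews Gaussian BP. Section III constructs finite blocks of updates that contract on one set of models and expand on another. Section IV assembles them into schedules. Section V relates the result to existing conditions, Section VI gives examples, and Section VII concludes.

The following notations are used. Inequalities and $|\cdot|$ act entrywise, $\circ$ is the entrywise product, and $\rho(\cdot)$ is the spectral radius. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. A matrix is *Hurwitz* if its eigenvalues have negative real parts. A set is *σ-compact* if it is a countable union of compact sets. Every semialgebraic set is σ-compact, being a finite union of locally closed sets [14].

## II. GAUSSIAN BELIEF PROPAGATION

Consider a density proportional to $\exp\{-\frac12\mathbf x^T\mathbf P\mathbf x+\mathbf h^T\mathbf x\}$. Fix a graph $\Gamma$ with neighborhoods $\mathcal N(i)$. Let $\mathcal P$ be the set of $\mathbf P\succ0$ such that, for $i\neq j$, $p_{ij}\ne0$ exactly when $ij$ is an edge. The following is assumed throughout.

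**Assumption 1.** $\Gamma$ is connected, every node has degree at least two, and $\Gamma$ is not a cycle.

Let $\mathcal E$ be the set of directed edges and $n=|\mathcal E|$. The inputs of $e=(i,j)$ form the set $\mathcal I(e)=\{(k,i):k\in\mathcal N(i)\setminus j\}$. Message $e$ has a precision $v_e$ and a linear coefficient $\beta_e$. At the times $t\in\mathcal T_e$ they are updated as

$$v_e(t+1)=\frac{-p_{ij}^2}{p_{ii}+\sum_{f\in\mathcal I(e)}v_f(\tau_f(t))},\qquad \beta_e(t+1)=\frac{-p_{ij}\big(h_i+\sum_{f\in\mathcal I(e)}\beta_f(\tau_f(t))\big)}{p_{ii}+\sum_{f\in\mathcal I(e)}v_f(\tau_f(t))},\tag{1}$$

and at other times they are unchanged. An update is defined only if its denominator is positive. The belief variance and mean are

$$\sigma_i^2(t)=\Big(p_{ii}+\sum_{k\in\mathcal N(i)}v_{ki}(t)\Big)^{-1},\qquad \mu_i(t)=\sigma_i^2(t)\Big(h_i+\sum_{k\in\mathcal N(i)}\beta_{ki}(t)\Big).$$

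**Definition 1** ([6], [1]). A (totally asynchronous) *schedule* consists of infinite sets $\mathcal T_e$ and integers $0\le\tau_f(t)\le t$ with $\tau_f(t)\to\infty$.

For $e=(i,j)$, put $a_e(\mathbf w)=p_{ii}+\sum_{f\in\mathcal I(e)}w_f$ and $g_e(\mathbf w)=-p_{ij}^2/a_e(\mathbf w)$. The map $\mathbf g$ is order-preserving on $\mathcal W=\{\mathbf w:a_e(\mathbf w)>0\ \forall e\}$. Define

$$\mathcal S_1=\{\mathbf w\in\mathcal W:\mathbf w\le\mathbf g(\mathbf w)\},\qquad \Omega=\{\mathbf P\in\mathcal P:\mathcal S_1\ne\emptyset\}.$$

**Theorem 1** ([2]; [1, Theorem 1 and Proposition 2]). *For $\mathbf P\in\Omega$, the iterates $\mathbf g^{(s)}(\mathbf v)$ converge to one fixed point $\mathbf w^*<\mathbf 0$ in $\mathcal W$ for all $\mathbf v$ in*

$$\mathcal A=\{\mathbf v:\mathbf v\ge\underline{\mathbf v}\text{ for some }\underline{\mathbf v}\in\operatorname{int}(\mathcal S_1)\cup\{\mathbf w^*\}\}.$$

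Every $\mathbf w\in\mathcal S_1$ satisfies $\mathbf w\le\mathbf g^{(s)}(\mathbf 0)$ for all $s$, so $\mathbf w^*$ is the greatest element of $\mathcal S_1$. For $\mathbf P\notin\Omega$, we set $\mathcal A=\{\mathbf v\ge\mathbf 0\}$, as in [1].

Call $(e,f)$ an *arc* if $f\in\mathcal I(e)$, and let $m$ be the number of arcs. Let $\mathbf A$ be the 0–1 matrix of the arcs, that is, the non-backtracking matrix. Under Assumption 1 it is irreducible [15], and some row contains two ones. When $\mathbf v=\mathbf w^*$, the synchronous update of $\boldsymbol\beta$ is $\boldsymbol\beta\mapsto\mathbf G^*\boldsymbol\beta+\mathbf b^*$, where

$$G^*_{ef}=-\frac{p_{ij}}{a_e(\mathbf w^*)}A_{ef},\qquad b^*_e=-\frac{p_{ij}h_i}{a_e(\mathbf w^*)}.$$

A *walk* of length $t$ is a sequence $\gamma=(e_0,\dots,e_t)$ whose consecutive pairs are arcs. Its *gain* under a matrix $\mathbf G$ is $G^\gamma=\prod_sG_{e_{s-1}e_s}$.

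The next proposition collects the required properties of $\mathbf G^*$. Most are known in some form [1]–[3], [13].

**Proposition 1.** *For $\mathbf P\in\Omega$, the following statements hold.*

1) *$\mathbf w^*$ is the only fixed point of $\mathbf g$ in $\mathcal W$ at which the Jacobian has spectral radius at most one. It depends continuously on $\mathbf P\in\Omega$.*
2) *Every closed walk of positive length has gain of modulus less than one under $\mathbf G^*$.*
3) *$\pi_i\triangleq p_{ii}+\sum_{k\in\mathcal N(i)}w^*_{ki}>0$ for all $i$.*
4) *$\mathbf I-\mathbf G^*$ is invertible. With $\boldsymbol\beta^*=(\mathbf I-\mathbf G^*)^{-1}\mathbf b^*$, the messages $(\mathbf w^*,\boldsymbol\beta^*)$ give the belief means $\mathbf P^{-1}\mathbf h$.*
5) *If $\rho(|\mathbf G^*|)\ge1$, some closed walk has negative gain.*

*Proof:* See Appendix A. ■

**Definition 2.** A schedule *realizes* $\mathcal U\subseteq\mathcal P$ if both of the following hold.

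- For $\mathbf P\in\mathcal U$, all updates are defined and the messages converge, for all $\mathbf h$, $\mathbf v(0)\in\mathcal A$ and $\boldsymbol\beta(0)$.
- For $\mathbf P\in\Omega\setminus\mathcal U$ and $\mathbf v(0)=\mathbf w^*$, the sequence $\boldsymbol\beta(t)$ is unbounded for some $\mathbf h$ and $\boldsymbol\beta(0)$.

## III. CONVERGENCE OF MESSAGES UNDER BLOCKS OF UPDATES

In this section the precisions are held at $\mathbf w^*$. Their transient is handled in Section IV.

### A. Normal Form and Blocks

Fix $n-1$ *reference arcs* that form a spanning tree of $\mathcal E$ when directions are ignored. A real matrix $\mathbf G$ with the same zero pattern as $\mathbf A$ is in *normal form* if it is positive on the reference arcs and all row sums of $|\mathbf G|$ are equal. The common row sum is $\varrho=\rho(|\mathbf G|)$.

We can write $\mathbf G^*=\mathbf S\mathbf G\mathbf S^{-1}$ with $\mathbf G$ in normal form and $\mathbf S$ diagonal. Indeed, take the moduli of the entries of $\mathbf S$ from the Perron vector of $|\mathbf G^*|$, and choose their signs along the reference arcs. With $S_{11}=1$, both $\mathbf S$ and $\mathbf G=\mathbf G(\mathbf P)$ are continuous on $\Omega$.

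Let $\mathcal G$ be the set of matrices in normal form such that

- (G1) every simple cycle of arcs has gain of modulus less than one;
- (G2) $\mathbf G-\mathbf I$ is invertible;
- (G3) $\varrho<1$, or $\mathbf G$ has a negative entry.

By Proposition 1, $\mathbf G(\mathbf P)\in\mathcal G$ for all $\mathbf P\in\Omega$. The space $\mathcal G$ is locally compact and σ-compact. Put $\mathcal G_+=\{\mathbf G\in\mathcal G:\varrho>1\}$.

For the rest of this section, fix disjoint compact sets $\mathcal K_0\subset\mathcal G$ and $\mathcal K_1\subset\mathcal G_+$, either of which may be empty. Let $\mathcal K=\mathcal K_0\cup\mathcal K_1$. A walk decomposes into simple cycles and a simple path, so (G1) gives constants $C$ and $\theta<1$ with

$$|G^\gamma|\le C\theta^{t}\quad\text{for all }\mathbf G\in\mathcal K\text{ and all walks }\gamma\text{ of length }t.\tag{2}$$

We use computation trees [3], [4] whose branches may have different depths. A *tree for $e$* is a finite rooted tree labelled by $\mathcal E$ whose root has label $e$. Each internal vertex with label $e'$ has exactly one child for each $f\in\mathcal I(e')$. A leaf is identified with the walk from the root to it. To *expand* a leaf is to give it its children.

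A *block* consists of one tree for each $e\in\mathcal E$. To apply a block to a vector of messages, place these messages at the leaves, perform (1) at each internal vertex, and read the results at the roots. When $\mathbf v=\mathbf w^*$, this multiplies the error

$$\boldsymbol\xi=\mathbf S^{-1}(\boldsymbol\beta-\boldsymbol\beta^*)$$

by a matrix $\mathbf Z(\mathbf G)$. Its $(e,f)$ entry is the sum of $G^\gamma$ over the leaves $\gamma$ with label $f$ in the tree for $e$. We use the same symbol for a block and its matrix function. Note that $\mathbf Z(\mathbf G^*)=\mathbf S\mathbf Z(\mathbf G)\mathbf S^{-1}$.

The identity is a block, and a product of blocks is the block obtained by grafting trees onto leaves. Let $\mathcal C$ be the closed convex hull of the blocks in the space of continuous matrix functions on $\mathcal K$. Then $\mathcal C$ is also closed under products.

### B. Averages of Blocks

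We first separate $\mathcal K_0$ from $\mathcal K_1$ by an element of $\mathcal C$. The Poisson weights below are those of Borel summation [16].

**Lemma 1.** *Let $\mathbf X$ and $\mathbf Y$ be constant matrices with entries in $[-1,1]$, and let $\lambda>0$. Then $\mathcal C$ contains*

$$\exp\{\lambda(\mathbf G-\mathbf I)\}\frac{\mathbf G+\mathbf I}2+\Big(\mathbf Y\circ\exp\{\lambda(\mathbf X\circ\mathbf G-\mathbf I)\}\Big)\frac{\mathbf G-\mathbf I}2.\tag{3}$$

*Proof:* Take the block whose leaves all have depth $t$. Expand each leaf $\gamma=(e_0,\dots,e_t)$ with probability $(1+Y_{e_0e_t}X^\gamma)/2$. The leaf contributes $G^\gamma$ times row $e_t$ of $\mathbf G$ if it is expanded, and $G^\gamma$ times row $e_t$ of $\mathbf I$ otherwise. Hence the expected block is

$$\mathbf G^t\frac{\mathbf G+\mathbf I}2+\big(\mathbf Y\circ(\mathbf X\circ\mathbf G)^t\big)\frac{\mathbf G-\mathbf I}2.$$

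Averaging over $t$ with the weights $\exp(-\lambda)\lambda^t/t!$ gives (3), and the series converges uniformly on $\mathcal K$. ■

**Lemma 2.** *Let $\mathbf H$ be real with the zero pattern of $\mathbf A$. If $\mathbf H$ is positive on the reference arcs and has a negative entry, then $\mathbf H-\rho(|\mathbf H|)\mathbf I$ is Hurwitz.*

*Proof:* All eigenvalues of $\mathbf H$ have modulus at most $\rho(|\mathbf H|)$, so the claim can fail only if $\rho(|\mathbf H|)$ is itself an eigenvalue. Wielandt's theorem [17, Theorem 8.4.5] then gives $\mathbf H=\mathbf D|\mathbf H|\mathbf D^{-1}$ with $\mathbf D$ diagonal and unitary. Positivity on the reference arcs forces $\mathbf D$ to be scalar. Thus $\mathbf H\ge\mathbf 0$, a contradiction. ■

Let $\boldsymbol\ell>\mathbf 0$ be the left Perron vector of $|\mathbf G|$ with $\boldsymbol\ell^T\mathbf 1=1$, and put $F_{ef}=\ell_e|G_{ef}|$. Let $\boldsymbol\Sigma$ assign signs to the arcs, with $+1$ on the reference arcs, and let $\mathbf R$ assign nonnegative numbers to the arcs. Define

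$$\varphi_{\boldsymbol\Sigma,\mathbf R}(\mathbf G)=\begin{cases}\exp\{-\sum_{e,f}R_{ef}F_{ef}\},&\text{if }\operatorname{sgn}\mathbf G=\boldsymbol\Sigma,\\0,&\text{otherwise.}\end{cases}$$

These functions are continuous on $\mathcal K$, because the signs are locally constant.

**Lemma 3.** *Let $\mathbf X_\lambda$ have the entry $\Sigma_{ef}\exp(-R_{ef}/\lambda)$ on each arc. Then, uniformly on $\mathcal K$,*

$$\lim_{\lambda\to\infty}\exp\{\lambda(\mathbf X_\lambda\circ\mathbf G-\varrho\mathbf I)\}=\varphi_{\boldsymbol\Sigma,\mathbf R}(\mathbf G)\,\mathbf 1\boldsymbol\ell^T.$$

*Proof:* Write

$$\mathbf L_\lambda\triangleq\mathbf X_\lambda\circ\mathbf G-\varrho\mathbf I=\mathbf L-\lambda^{-1}\mathbf R\circ\boldsymbol\Sigma\circ\mathbf G+O(\lambda^{-2}),\qquad \mathbf L=\boldsymbol\Sigma\circ\mathbf G-\varrho\mathbf I.$$

On the compact part of $\mathcal K$ where $\operatorname{sgn}\mathbf G\ne\boldsymbol\Sigma$, Lemma 2 shows that $\mathbf L$ is Hurwitz. For large $\lambda$, the matrices $\mathbf L_\lambda$ therefore lie in a fixed compact set of Hurwitz matrices, and $\exp(\lambda\mathbf L_\lambda)\to\mathbf 0$ uniformly.

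On the remaining compact part, $\mathbf L=|\mathbf G|-\varrho\mathbf I$. It has the simple eigenvalue zero with spectral projection $\mathbf 1\boldsymbol\ell^T$, and its other eigenvalues have real parts at most $-2\delta$ for some fixed $\delta>0$. By first-order perturbation theory [18, Ch. II], $\mathbf L_\lambda$ has a simple eigenvalue

$$-\lambda^{-1}\boldsymbol\ell^T(\mathbf R\circ|\mathbf G|)\mathbf 1+O(\lambda^{-2})$$

with projection $\mathbf 1\boldsymbol\ell^T+O(\lambda^{-1})$. The rest of the spectrum contributes $O(\exp(-\delta\lambda))$ to $\exp(\lambda\mathbf L_\lambda)$. These estimates are uniform, since the resolvents are uniformly bounded on fixed contours enclosing the two parts of the spectrum. ■

**Proposition 2.** *There is a finite convex combination $\mathbf Q$ of blocks such that $\|\mathbf Q\|\le1/2$ on $\mathcal K_0$, and $\|\mathbf Q\mathbf x\|\ge2\|\mathbf x\|$ for all $\mathbf x$ on $\mathcal K_1$.*

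*Proof:* The functions $\varphi_{\boldsymbol\Sigma,\mathbf R}$ span an algebra that contains the constants. Their values at $\mathbf G$ determine $\operatorname{sgn}\mathbf G$ and $\mathbf F$. Moreover, $\mathbf F$ determines $|\mathbf G|$ through

$$\varrho=\sum_{e,f}F_{ef},\qquad \ell_e=\varrho^{-1}\sum_fF_{ef},\qquad |G_{ef}|=F_{ef}/\ell_e.$$

So the algebra separates the points of $\mathcal K$. By the Stone–Weierstrass theorem, it is dense in the continuous functions on $\mathcal K$.

Let $\chi=-1$ on $\mathcal K_0$ and $\chi=1$ on $\mathcal K_1$. Approximate each entry of $2\chi(\mathbf G-\mathbf I)^{-1}\operatorname{diag}(\boldsymbol\ell)^{-1}$ within the algebra. This gives pairs $(\boldsymbol\Sigma_l,\mathbf R_l)$ and constant matrices $\mathbf Y_l$, $1\le l\le q$, such that

$$\Big\|\sum_{l=1}^q\varphi_{\boldsymbol\Sigma_l,\mathbf R_l}\,\big(\mathbf Y_l\circ\mathbf 1\boldsymbol\ell^T\big)\frac{\mathbf G-\mathbf I}2-\chi\mathbf I\Big\|\le\frac18\quad\text{on }\mathcal K.$$

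Choose $\kappa>0$ so that every $\kappa q\mathbf Y_l$ has entries in $[-1,1]$. Average (3) over $l$, taking $\mathbf Y=\kappa q\mathbf Y_l$ and the matrix $\mathbf X_\lambda$ associated with $(\boldsymbol\Sigma_l,\mathbf R_l)$. By Lemma 3, for large $\lambda$ we obtain an element of $\mathcal C$ of the form

$$\mathbf Q_\lambda=\exp\{\lambda(\mathbf G-\mathbf I)\}\frac{\mathbf G+\mathbf I}2+\omega\,(\chi\mathbf I+\mathbf E_\lambda),\qquad \omega=\kappa\exp\{\lambda(\varrho-1)\},\qquad\|\mathbf E_\lambda\|\le\tfrac14.$$

By (G3) and Lemma 2, $\mathbf G-\max(1,\varrho)\mathbf I$ is Hurwitz on $\mathcal K$. Hence the first term of $\mathbf Q_\lambda$ is $o(1+\omega)$, uniformly on $\mathcal K$. Also, $\omega\to\infty$ uniformly on $\mathcal K_1$. We can therefore fix $\lambda$ so that

$$\|\mathbf Q_\lambda-\mathbf I+(1+\omega)\mathbf I\|\le\frac{1+\omega}2\ \text{ on }\mathcal K_0,\qquad \|\mathbf Q_\lambda-\mathbf I-\omega\mathbf I\|\le\frac\omega2\ \text{ and }\ \omega\ge1\ \text{ on }\mathcal K_1.$$

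Take $d\in(0,1)$ with $d(1+\omega)\le1$ on $\mathcal K$, and put $\mathbf Q'=(1-d)\mathbf I+d\mathbf Q_\lambda\in\mathcal C$. Then $\|\mathbf Q'\|\le1-d/2$ on $\mathcal K_0$, and $\|\mathbf Q'\mathbf x\|\ge(1+d/2)\|\mathbf x\|$ on $\mathcal K_1$. A high power of $\mathbf Q'$ lies in $\mathcal C$ and satisfies the claim with constants $1/4$ and $4$. Any sufficiently close finite convex combination of blocks serves as $\mathbf Q$. ■

### C. Removing the Averaging

Undamped BP cannot form convex combinations. However, deep leaves have exponentially small gains, and these gains take only polynomially many values. Averages can therefore be replaced by rounded proportions of leaves, much as in approximation by polynomials with integer coefficients [19].

**Proposition 3.** *There is a finite family $\mathcal F$ of blocks, all of whose leaves have positive depth, such that*

1) *$\|\mathbf Z(\mathbf G)\|\le1/2$ for all $\mathbf Z\in\mathcal F$ and $\mathbf G\in\mathcal K_0$;*
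2) *$\max_{\mathbf Z\in\mathcal F}\|\mathbf Z(\mathbf G)\mathbf x\|\ge2\|\mathbf x\|$ for all $\mathbf G\in\mathcal K_1$ and all $\mathbf x$;*
3) *for every $\mathbf G\in\mathcal G$ and $\mathbf x\ne\mathbf 0$, some $\mathbf Z\in\mathcal F$ has $\mathbf Z(\mathbf G)\mathbf x\ne\mathbf 0$.*

*Proof:* Write $\mathbf Q=\sum_l\alpha_l\mathbf M_l$, where the blocks $\mathbf M_l$ have depth at most $L$.

First, we describe one rounding step. Let $\mathbf Z$ be a block whose leaves have depths in $[t,D]$. In each of its trees, group the leaves by their label and by the number of times they use each arc. There are at most $n(D+1)^m$ groups, and the leaves in a group have the same gain for every $\mathbf G$.

For a group of $k$ leaves with label $f$, choose nonnegative integers $k_l$ with sum $k$ and $|k_l-\alpha_lk|\le1$. Graft the tree of $\mathbf M_l$ for $f$ onto $k_l$ of these leaves. The resulting block $\mathbf Z'$ has leaf depths in $[t,D+L]$, and (2) gives

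$$\|\mathbf Z'-\mathbf Z\mathbf Q\|\le C_1(D+1)^m\theta^t\ \text{ on }\mathcal K,\qquad C_1=nC\max_{\mathcal K}\sum_l\|\mathbf M_l\|.$$

Next, fix a positive integer $c$ with $2^c>\max_{\mathcal K}\varrho$. Start from any block $\mathbf Z_0$ whose leaves have depth $t$ or $t+1$, and perform $r=ct$ rounding steps. The result is

$$\mathbf Z_r=\mathbf Z_0\mathbf Q^r+\sum_{s=1}^r\mathbf E_s\mathbf Q^{r-s},\qquad \|\mathbf E_s\|\le\varepsilon_t\triangleq C_1(t+2+ctL)^m\theta^t.\tag{4}$$

Note that $\varepsilon_t\to0$. Let $\mathcal F$ contain one such $\mathbf Z_r$ for every $\mathbf Z_0$. Also include every block obtained from one of these by grafting a tree of depth at most $n$ onto a single leaf. By (2), such a graft changes the matrix by $O(\theta^t)$ on $\mathcal K$. We show that $\mathcal F$ has the three properties when $t$ is large.

1) On $\mathcal K_0$, we have $\|\mathbf Z_0\|\le\varrho^t\max(1,\varrho)$. Thus (4) gives $\|\mathbf Z_r\|\le\max(1,\varrho)(\varrho/2^c)^t+2\varepsilon_t$, which tends to zero uniformly.

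2) Let $\mathbf G\in\mathcal K_1$ and $\mathbf y=\mathbf Q^r\mathbf x$. Since $\|\mathbf Q^{r-s}\mathbf x\|\le2^{-s}\|\mathbf y\|$, (4) gives $\|\mathbf Z_r\mathbf x-\mathbf Z_0\mathbf y\|\le\varepsilon_t\|\mathbf y\|$.

We now choose signs as in the Chazan–Miranker construction [8]. Start with all leaves at depth $t$. Obtain $\mathbf Z_0^+$ by expanding the leaves $\gamma=(e_0,\dots,e_t)$ with $G^\gamma[(\mathbf G-\mathbf I)\mathbf y]_{e_t}>0$, and obtain $\mathbf Z_0^-$ by expanding the others. Then $(\mathbf Z_0^+-\mathbf Z_0^-)\mathbf y=|\mathbf G|^t\,|(\mathbf G-\mathbf I)\mathbf y|$. Multiplying by $\boldsymbol\ell^T$ shows that

$$\|(\mathbf Z_0^+-\mathbf Z_0^-)\mathbf y\|\ge\varrho^t\boldsymbol\ell^T|(\mathbf G-\mathbf I)\mathbf y|\ge c_1\varrho^t\|\mathbf y\|,$$

where $c_1>0$ depends only on $\mathcal K_1$, by (G2) and compactness. One of the two corresponding blocks therefore satisfies $\|\mathbf Z_r\mathbf x\|\ge(c_1\varrho^t/2-\varepsilon_t)\|\mathbf y\|$. Since $\min_{\mathcal K_1}\varrho>1$ and $\|\mathbf y\|\ge\|\mathbf x\|$, this is at least $2\|\mathbf x\|$ for large $t$.

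3) Suppose every block in $\mathcal F$ annihilates $\mathbf x$ at $\mathbf G\in\mathcal G$. Fix a leaf $\gamma$ of some $\mathbf Z_r$, and let $f\in\mathcal E$. By irreducibility, a walk $\gamma'$ of length less than $n$ leads from the label of $\gamma$ to $f$. Graft at $\gamma$ the smallest tree having $\gamma'$ as a leaf, once with $\gamma'$ expanded and once without. Subtracting the two results gives $G^\gamma G^{\gamma'}[(\mathbf G-\mathbf I)\mathbf x]_f=0$. The gains are nonzero and $f$ is arbitrary, so $\mathbf x=\mathbf 0$ by (G2). ■

*Remark 1:* Apart from the motivation for (G1)–(G3), this section uses only the irreducibility of $\mathbf A$. Proposition 3 therefore applies to asynchronous linear iterations with any irreducible pattern.

## IV. CONVERGENCE REGIONS OF SCHEDULES

We need one topological lemma before the main result.

**Lemma 4.** *Let $\mathcal H\subseteq\mathcal G$ be σ-compact. There are pairs of disjoint compact sets $\mathcal K_0^k\subset\mathcal G$ and $\mathcal K_1^k\subset\mathcal G_+$, $k\ge1$, with the following properties. Each point of $\mathcal H$ lies in $\mathcal K_0^k$ for all large $k$. Each point of $\mathcal G_+\setminus\mathcal H$ lies in $\mathcal K_1^k$ for infinitely many $k$.*

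*Proof:* Write $\mathcal H$ as an increasing union of compact sets $\mathcal H_j$. The open set $\mathcal G_+\setminus\mathcal H_j$ is locally compact and σ-compact, so it carries a continuous proper function $\psi_j\ge0$. Enumerate the integer pairs $(j,l)$ with $j\ge1$ and $l\ge0$ by $k$, and put

$$\mathcal K_1^k=\psi_j^{-1}([l,l+1]),\qquad\mathcal K_0^k=\mathcal H_k\setminus\psi_j^{-1}\big((l-1,l+2)\big).$$

A point of $\mathcal H_J$ is removed only when $j<J$, and for at most three values of $l$ for each $j$. A point of $\mathcal G_+\setminus\mathcal H$ lies in some $\mathcal K_1^k$ for every $j$. ■

**Theorem 2.** *Under Assumption 1, a set $\mathcal U\subseteq\mathcal P$ is realized by some schedule if and only if the three conditions hold:*

1) *$\{\mathbf P\in\Omega:\rho(|\mathbf G^*|)\le1\}\subseteq\mathcal U\subseteq\Omega$;*
2) *if $\mathbf P\in\mathcal U$, $\mathbf P'\in\Omega$, and $\mathbf G^*(\mathbf P')$ is diagonally similar to $\mathbf G^*(\mathbf P)$, then $\mathbf P'\in\mathcal U$;*
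3) *$\mathcal U$ is σ-compact.*

*Furthermore, the schedule can be chosen with the following properties. For $\mathbf P\in\mathcal U$, the messages converge to $(\mathbf w^*,\boldsymbol\beta^*)$, the belief variances to $1/\pi_i$, and the belief means to $\mathbf P^{-1}\mathbf h$. For $\mathbf P\in\Omega\setminus\mathcal U$ and every $\mathbf h$, the belief means are unbounded whenever $\mathbf v(0)=\mathbf w^*$ and $\boldsymbol\beta(0)\ne\boldsymbol\beta^*$.*

*Proof:*

**Necessary Condition:**

Let a schedule realize $\mathcal U$, and let $\mathbf P\in\mathcal U$. Starting from $\mathbf v(0)=\mathbf 0$, the precisions have a finite limit $\mathbf w$. Passing to the limit in (1) gives $a_e(\mathbf w)\ge0$ and $w_ea_e(\mathbf w)=-p_{ij}^2\ne0$. Hence $\mathbf w\in\mathcal S_1$, and so $\mathcal U\subseteq\Omega$.

For $\mathbf P\in\Omega$ and $\mathbf v(0)=\mathbf w^*$, unrolling (1) gives

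$$\boldsymbol\beta(t)-\boldsymbol\beta^*=\mathbf Z_t(\mathbf G^*)(\boldsymbol\beta(0)-\boldsymbol\beta^*),$$

where the block $\mathbf Z_t$ depends only on the schedule. By Definition 2,

$$\mathcal U=\bigcup_{k\ge1}\{\mathbf P\in\Omega:\|\mathbf Z_t(\mathbf G^*)\|\le k\text{ for all }t\}.\tag{5}$$

Each set in this union is closed in $\Omega$, and $\Omega$ is semialgebraic. This proves 3). Blocks commute with diagonal similarity, which proves 2). Finally, if $\varrho\le1$, the normal form has $\|\mathbf G\|\le1$. Induction on the trees then gives $\|\mathbf Z_t(\mathbf G)\|\le1$, which completes 1).

**Sufficient Condition:**

The set $\mathcal H=\{\mathbf G(\mathbf P):\mathbf P\in\mathcal U\}$ is σ-compact. By 1) and 2), every $\mathbf P\in\Omega\setminus\mathcal U$ has $\mathbf G(\mathbf P)\in\mathcal G_+\setminus\mathcal H$. Take $\mathcal K_0^k$ and $\mathcal K_1^k$ from Lemma 4, and let $\mathcal F_k$ be the family given for this pair by Proposition 3.

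*Step 1: the schedule.* We maintain a finite *pool* of message vectors, which at first contains only the initialization. Stage $k$ consists of $r_k\ge1$ rounds, with $r_k$ chosen in Step 4. In each round, every block of $\mathcal F_k$ is applied to every vector of the pool, and the results form the new pool.

The round ends with $2n$ additional updates for each new vector. First, its $n$ root updates are repeated, so that the current messages equal this vector. Then each message is updated once, with all inputs read from this vector. These additional values are not placed in the pool. They serve only to make divergence visible in the beliefs.

Give each update its own time instant, with children before parents. Set $\tau_f(t)$ to a time at which message $f$ held the required value, and set $\tau_f(t)=t$ if $f$ is not needed. Every round is finite and updates every message. After the first round, it reads only values written in that round or the previous one. Hence Definition 1 is satisfied.

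*Step 2: the precisions.* An *instance* is a tuple $y=(\mathbf P,\mathbf h,\underline{\mathbf v},\overline{\mathbf v},\mathbf v(0),\boldsymbol\beta(0))$ with

$$\mathbf P\in\Omega,\qquad\underline{\mathbf v}\in\operatorname{int}(\mathcal S_1)\cup\{\mathbf w^*\},\qquad\overline{\mathbf v}\ge\mathbf 0,\qquad\underline{\mathbf v}\le\mathbf v(0)\le\overline{\mathbf v}.$$

Every $\mathbf v(0)\in\mathcal A$ occurs in an instance. Since $\mathbf w^*$ is the greatest element of $\mathcal S_1$, the instances form a semialgebraic set by the Tarski–Seidenberg theorem [14]. Write this set as an increasing union of compact sets $\mathcal Y_k$, and define the compact sets

$$\mathcal Y_k'=\{y\in\mathcal Y_k:\mathbf G(\mathbf P)\in\mathcal K_0^k\}.$$

As in [1], [6], consider the boxes $\mathcal V_s(y)=\{\mathbf v:\mathbf g^{(s)}(\underline{\mathbf v})\le\mathbf v\le\mathbf g^{(s)}(\overline{\mathbf v})\}$. They lie in $\mathcal W$ and are nested, because $\underline{\mathbf v}\le\mathbf g(\underline{\mathbf v})$ and $\mathbf g(\overline{\mathbf v})\le\overline{\mathbf v}$. They shrink to $\mathbf w^*$ by Theorem 1, and they do so uniformly on each $\mathcal Y_k$ by Dini's theorem.

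An update with inputs in the ranges of $\mathcal V_s$ is defined, and its output lies in the range of $\mathcal V_{s+1}$. All leaves have positive depth. So after $s$ rounds, the pool and all precisions computed later lie in the ranges of $\mathcal V_s$. In particular, $\mathbf v(t)\to\mathbf w^*$.

*Step 3: the linear coefficients.* A block $\mathbf Z$ applied to a vector with precisions $\mathbf v\in\mathcal V_0(y)$ maps its error to

$$\boldsymbol\xi'=\mathbf Z_{y,\mathbf v}\,\boldsymbol\xi+\mathbf z_{y,\mathbf v}.$$

The coefficients are continuous in $(y,\mathbf v)$, and at $\mathbf v=\mathbf w^*$ they equal $\mathbf Z(\mathbf G)$ and $\mathbf 0$. By Proposition 3 and uniform continuity, for all large $s$,

$$\|\boldsymbol\xi'\|\le\tfrac34\|\boldsymbol\xi\|+\delta_{k,s}\qquad(\mathbf Z\in\mathcal F_k,\ y\in\mathcal Y'_k,\ \mathbf v\in\mathcal V_s(y)),\tag{6}$$

where $\delta_{k,s}\to0$ as $s\to\infty$.

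Every intermediate value in a round is also continuous in $(y,\mathbf v,\boldsymbol\xi)$, and it equals its fixed-point value at $\mathbf v=\mathbf w^*$, $\boldsymbol\xi=\mathbf 0$. We can therefore choose first $\eta_k>0$ and then $s_k$ so that $\delta_{k,s_k}\le\eta_k/4$ and the following holds.

(∗) Let $y\in\mathcal Y_k'$, and suppose all pool vectors have $\mathbf v\in\mathcal V_{s_k}(y)$ and $\|\boldsymbol\xi\|\le\eta_k$. Then a round of stage $k$ preserves these bounds, and every value $\beta_e$ computed during the round is within $1/k$ of $\beta_e^*$.

The numbers $\eta_k$ and $s_k$ do not depend on the lengths of the stages.

*Step 4: the lengths of the stages.* Suppose $r_1,\dots,r_{k-1}$ have been fixed. By continuity, the pool errors are bounded on $\mathcal Y_k'$ after any fixed number of rounds. By (6), they tend to zero uniformly on $\mathcal Y_k'$ as stage $k$ continues. Hence, for all large $r_k$,

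(a) at the end of stage $k$, all pool vectors have $\mathbf v\in\mathcal V_{s_{k+1}}(y)$ and $\|\boldsymbol\xi\|\le\eta_{k+1}$, for every $y\in\mathcal Y_k'$.

When $\mathbf v(0)=\mathbf w^*$, the pool errors at the start of stage $k$ are $\mathbf M(\mathbf G)\boldsymbol\xi(0)$, where $\mathbf M$ ranges over finitely many products of blocks. By part 3) of Proposition 3, they are not all zero unless $\boldsymbol\xi(0)=\mathbf 0$. By compactness, the largest has norm at least $\kappa_k\|\boldsymbol\xi(0)\|$ for all $\mathbf G\in\mathcal K_1^k$, with $\kappa_k>0$. By part 2), each round at least doubles the largest norm. Hence, for all large $r_k$,

(b) at the end of stage $k$, some pool vector has $\|\boldsymbol\xi\|\ge k\|\boldsymbol\xi(0)\|$, whenever $\mathbf G\in\mathcal K_1^k$ and $\mathbf v(0)=\mathbf w^*$.

Fix $r_k$ satisfying (a) and (b). This completes the definition of the schedule, which depends only on $\Gamma$ and $\mathcal U$.

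*Step 5: convergence and divergence.* If $\mathbf P\in\mathcal U$, every instance with this $\mathbf P$ lies in $\mathcal Y_k'$ for all large $k$. By (a) and (∗), for all large $k$, every linear coefficient computed in stage $k$ is within $1/k$ of its fixed-point value. Thus the messages converge to $(\mathbf w^*,\boldsymbol\beta^*)$, and the limits of the beliefs follow from Proposition 1.

Now let $\mathbf P\in\Omega\setminus\mathcal U$, $\mathbf v(0)=\mathbf w^*$ and $\boldsymbol\beta(0)\ne\boldsymbol\beta^*$. Then (b) applies infinitely often, so the pool vectors are unbounded. Consider the last $n$ additional updates for a pool vector $\boldsymbol\beta$. The update of $e=(i,j)$ changes $\mu_j$ by

$$[(\mathbf G^*-\mathbf I)(\boldsymbol\beta-\boldsymbol\beta^*)]_e/\pi_j.$$

Since $\mathbf G^*-\mathbf I$ is invertible, these changes are unbounded. Hence so are the belief means. ■

Taking $\mathcal U=\Omega$ gives a schedule that is best for all models at once.

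**Corollary 1.** *Under Assumption 1, there is a schedule, depending only on $\Gamma$, under which undamped Gaussian BP converges to the exact means for every $\mathbf P\in\Omega$, every $\mathbf h$, and all $\mathbf v(0)\in\mathcal A$ and $\boldsymbol\beta(0)$. For $\mathbf P\in\mathcal P\setminus\Omega$, the messages converge under no schedule. If only a compact subset of $\Omega$ is to be covered, the schedule can be periodic, with bounded delays.*

*Proof:* The first claim is Theorem 2. The second follows from the first paragraph of its proof, which applies to any initialization. For the third, let $\mathcal K_0$ be the image of the compact set under $\mathbf P\mapsto\mathbf G(\mathbf P)$, and let $\mathcal K_1=\emptyset$. Repeat a single block from Proposition 3. Step 2 and (6) show that its outputs converge, and its intermediate values converge by continuity. ■

## V. RELATIONSHIPS WITH EXISTING CONVERGENCE CONDITIONS

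The conditions in [1] are invariant under normalization of $\mathbf P$ [1, Proposition 4]. When all degrees are at least three, rescaling of the variables is the only invariance required in Theorem 2.

**Proposition 4.** *Suppose all degrees are at least three, and let $\mathbf P,\mathbf P'\in\Omega$. Then $\mathbf G^*(\mathbf P)$ and $\mathbf G^*(\mathbf P')$ are diagonally similar if and only if $\mathbf P'=\mathbf D\mathbf P\mathbf D$ for a nonsingular diagonal $\mathbf D$.*

*Proof:* See Appendix B. ■

The sufficient condition $\rho(|\mathbf G^*|)<1$ of [1, Theorem 5] and the necessary condition $\mathcal S_1\ne\emptyset$ hold independently of the schedule. Theorem 2 shows that, where $\rho(|\mathbf G^*|)>1$ and $\mathcal S_1\neq\emptyset$, every semialgebraic condition on the diagonal similarity class of $\mathbf G^*$ is the exact convergence condition of some schedule. For instance, one schedule realizes

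$$\{\mathbf P\in\Omega:\rho(|\mathbf G^*|)\le1\ \text{ or }\ \rho(\mathbf G^*)\ge1\}.$$

Among the models with $\rho(|\mathbf G^*|)>1$, it converges precisely when synchronous BP does not.

The experiments in [1] vary a coupling strength and find a threshold for synchronous convergence. Other schedules need not have one.

**Corollary 2.** *Let $\mathbf P(\zeta)=\mathbf I+\zeta\mathbf C$, where $\mathbf C$ is symmetric with zero diagonal and has graph $\Gamma$. Put*

$$\mathcal J=\{\zeta>0:\mathbf P(\zeta)\in\Omega,\ \rho(|\mathbf G^*|)>1\}.$$

*For every σ-compact $\mathcal Z\subseteq\mathcal J$, some schedule converges for $\zeta\in\mathcal Z$ and diverges for $\zeta\in\mathcal J\setminus\mathcal Z$, in the senses of Theorem 2.*

*Proof:* The set $\mathcal S_1$ shrinks as $\zeta$ increases, so $\mathbf w^*$ and $a_e(\mathbf w^*)$ do not increase. Hence $\varrho(\zeta)=\rho(|\mathbf G^*(\mathbf P(\zeta))|)$ is strictly increasing, and it is continuous by Proposition 1. Apply Theorem 2 to the set of $\mathbf P\in\Omega$ with $\rho(|\mathbf G^*|)\in[0,1]\cup\varrho(\mathcal Z)$. ■

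## VI. EXAMPLES

First, let $\Gamma$ be the complete graph on four nodes, with $p_{ii}=1$ and $p_{ij}=\zeta>0$. By symmetry, all $a_e(\mathbf w^*)$ equal the larger root of $a=1-2\zeta^2/a$. Hence $\mathbf P\in\Omega$ exactly when $\zeta\le1/\sqrt8$, and

$$\rho(\mathbf G^*)=\rho(|\mathbf G^*|)=\frac{4\zeta}{1+\sqrt{1-8\zeta^2}}.$$

Thus $\mathcal J=(1/3,1/\sqrt8\,]$. Synchronous BP fails on all of $\mathcal J$, whereas the schedule of Corollary 1 converges on all of it. By Corollary 2, another schedule converges at the rational points of $\mathcal J$ and diverges at the irrational points. No schedule realizes the reverse pattern, by (5) and the Baire category theorem.

Second, we compare Corollary 1 with damping. Damping has been observed to work whenever the computation trees stay positive definite [4], [12, Sec. 5.1], but it does not always do so. Take the complete graph on 127 nodes and replace each edge by a path of three edges. Put $p_{ij}=10$ on the edges and $p_{ii}=21+4|\mathcal N(i)|$. Eliminating the nodes of degree two leaves the Schur complement

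$$\tfrac1{741}\big(22625\,\mathbf I+1000\,\mathbf 1\mathbf 1^T\big)\succ0,$$

so $\mathbf P\succ0$. The vector $\mathbf w=-4\cdot\mathbf 1$ is a fixed point of $\mathbf g$, with all $a_e=25$.

Divide the directed edges into three classes according to their position along a path. On vectors that are constant on each class, $\mathbf A$ acts as a cyclic matrix with weights $125,1,1$. It therefore has the eigenvalues $5$ and $5\exp(\pm2\pi\mathrm i/3)$. The first has a positive eigenvector, so $\rho(\mathbf A)=5$.

The Jacobian of $\mathbf g$ at $\mathbf w$ is $\frac4{25}\mathbf A$, with spectral radius $4/5$. Proposition 1 gives $\mathbf w^*=\mathbf w$, so $\mathbf G^*=-\frac25\mathbf A$ has the eigenvalues $1\pm\mathrm i\sqrt3$. A damped step with real factor $d$ multiplies these error modes by a number of modulus $\sqrt{1+3d^2}\ge1$. Thus damping fails for every $d$, even if $d$ changes between iterations. The undamped schedule of Corollary 1 converges on this model.

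## VII. CONCLUSIONS

For connected graphs that have no leaves and are not cycles, the sets of models realized by totally asynchronous schedules of Gaussian BP have been determined. Between $\rho(|\mathbf G^*|)\le1$ and $\mathcal S_1\ne\emptyset$, the only constraints are invariance under diagonal similarity and σ-compactness. In particular, there is a largest convergence region, attained by one model-independent schedule, and it is the region where the variances converge.

The constructed schedules store many old messages and read them out of order, and the proof gives no useful bound on memory or running time. Theorem 2 also does not classify schedules that remain bounded without converging on some model. It remains open whether the whole of $\Omega$ can be realized with bounded delays, or with messages read in the order in which they were sent.

## APPENDIX A
## PROOF OF PROPOSITION 1

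Write $a_{ij}=a_{(i,j)}(\mathbf w^*)$. The Jacobian of $\mathbf g$ has entries $J_{ef}(\mathbf w)=A_{ef}\,p_{ij}^2/a_e(\mathbf w)^2$, so $\mathbf J(\mathbf w^*)=\mathbf G^*\circ\mathbf G^*$. We use the fact that decreasing an entry of an irreducible nonnegative matrix strictly decreases its spectral radius [17].

1) Suppose $\rho(\mathbf J(\mathbf w^*))>1$, with Perron vector $\mathbf r>\mathbf 0$. Then $\mathbf g(\mathbf w^*+\varepsilon\mathbf r)\ge\mathbf w^*+\varepsilon\mathbf r$ for small $\varepsilon>0$. This contradicts the maximality of $\mathbf w^*$ in $\mathcal S_1$.

Let $\mathbf w\in\mathcal W$ be any fixed point with $\rho(\mathbf J(\mathbf w))\le1$, and put $\mathbf u=\mathbf w^*-\mathbf w\ge\mathbf 0$. Subtracting the fixed-point equations gives $\mathbf u=\mathbf J'\mathbf u$, where

$$J'_{ef}=\frac{A_{ef}\,p_{ij}^2}{a_e(\mathbf w)a_e(\mathbf w^*)}\le J_{ef}(\mathbf w).$$

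If $\mathbf u\ne\mathbf 0$, one of these inequalities is strict. Then $\rho(\mathbf J')<1$, a contradiction.

For continuity, let $\mathbf P_k\to\mathbf P$ in $\Omega$. Since all degrees are at least two, $-p_{jj}<w^*_{ij}<0$, so the vectors $\mathbf w^*(\mathbf P_k)$ are bounded. Any limit point $\mathbf w$ has $a_e(\mathbf w)\ge0$ and $w_ea_e(\mathbf w)=-p_{ij}^2\neq0$. It is therefore a fixed point in $\mathcal W$ with $\rho(\mathbf J(\mathbf w))\le1$, and so equals $\mathbf w^*(\mathbf P)$.

2) Keep only the entries of $\mathbf J(\mathbf w^*)$ on one simple cycle of arcs. This deletes a positive entry, because some row contains two. The spectral radius thus becomes less than one, which means that the squared gain of the cycle is less than one. Every closed walk decomposes into simple cycles.

3) For each edge, $\pi_i=a_{ij}+w^*_{ji}=\Delta_{ij}/a_{ji}$, where $\Delta_{ij}=a_{ij}a_{ji}-p_{ij}^2$ is symmetric in $i$ and $j$. By connectivity, all $\pi_i$ and all $\Delta_{ij}$ have the same sign. Traverse a cycle of $\Gamma$ in both directions. The two gains have product $\prod p_{ij}^2/(a_{ij}a_{ji})$, which is less than one by 2). Hence the common sign is positive.

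4) Let $\boldsymbol\beta=\mathbf G^*\boldsymbol\beta+\mathbf b^*$ and $\mu_i=(h_i+\sum_k\beta_{ki})/\pi_i$. The equations for $(i,j)$ and $(j,i)$ read

$$a_{ij}\beta_{ij}-p_{ij}\beta_{ji}=-p_{ij}\pi_i\mu_i,\qquad a_{ji}\beta_{ji}-p_{ij}\beta_{ij}=-p_{ij}\pi_j\mu_j.$$

Since $\Delta_{ij}>0$, their unique solution is $\beta_{ij}=w^*_{ij}\mu_j-p_{ij}\mu_i$. Summing over $i\in\mathcal N(j)$ gives $\mathbf P\boldsymbol\mu=\mathbf h$. For $\mathbf h=\mathbf 0$, this forces $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\beta=\mathbf 0$. So $\mathbf I-\mathbf G^*$ is invertible.

5) Suppose all closed walks have positive gain. Then the product of $-p_{ij}$ around every cycle of $\Gamma$ is positive, so changing the signs of some variables makes all off-diagonal entries of $\mathbf P$ nonpositive. Let $\tilde{\mathbf P}\succ0$ be the resulting matrix normalized to unit diagonal. Then $\rho(|\tilde{\mathbf P}-\mathbf I|)$ is the largest eigenvalue of $\mathbf I-\tilde{\mathbf P}$, and is less than one. Thus $\mathbf P$ is walk-summable, which implies $\rho(|\mathbf G^*|)<1$ by [5, Lemma 3] and [1, Theorem 6 and Proposition 4].

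## APPENDIX B
## PROOF OF PROPOSITION 4

Let $u_{ij}=-p_{ij}/a_{ij}$ be the common nonzero entry in row $(i,j)$ of $\mathbf G^*$. Replacing $\mathbf P$ by $\mathbf D\mathbf P\mathbf D$ multiplies $w^*_{ij}$ by $d_j^2$ and $a_{ij}$ by $d_i^2$. It therefore multiplies $u_{ij}$ by $d_j/d_i$, which is a diagonal similarity of $\mathbf G^*$.

Conversely, suppose $u'_{ij}=s_{ij}u_{ij}/s_{ki}$ for all $k\in\mathcal N(i)\setminus j$. For any two neighbors $k,k'$ of $i$, there is a third neighbor $j$. Hence $s_{ki}=s_{k'i}$, and we call this common value $d_i$. Then $\mathbf P'$ and $\mathbf D\mathbf P\mathbf D$ have the same numbers $u_{ij}$.

These numbers determine the precision matrix up to a positive factor, which can be absorbed into $\mathbf D$. Indeed, $\pi_j/\pi_i=u_{ij}/u_{ji}$ determines the $\pi_i$ up to such a factor, and then

$$a_{ij}=\frac{\pi_i}{1-u_{ij}u_{ji}},\qquad p_{ij}=-u_{ij}a_{ij},\qquad p_{ii}=\pi_i+\sum_{k\in\mathcal N(i)}\frac{p_{ki}^2}{a_{ki}}.$$
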